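\documentclass[11pt]{amsart}
\usepackage{amsfonts,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\numberwithin{equation}{section}

\title[Random lattices under differentiation]{RANDOM LATTICES CREATED BY DIFFERENTIATING A POLYNOMIAL WHOSE ROOTS ARE THE LATTICE POINTS OF A DISK}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper, we study the high derivatives of the polynomial whose $n$ roots are the points of a fixed planar lattice in a large disk centered at the origin. Galligo's model of root motion presumes that complex roots form small rectangular lattices and keep doing so. We ask which lattices differentiation actually produces. We prove that when $M$ roots are left, with $n^{2/3}\log n\ll M\ll n$, the rescaled root set seen from a typical root converges to a Haar random lattice, whatever the initial lattice. For the $k$-th derivative, with $1\ll k\le tn$ and $t<1$, a Haar random affine lattice appears around a typical point at distance $r$ from the origin when $k^{1/6}\ll r\ll k^{1/2}$. The exponent $1/6$ is sharp. When $r$ is proportional to $k^{1/6}$, the limit is the zero set of a theta function twisted by a cubic phase, and almost surely it has no period.
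\end{abstract}

\maketitle

\section{INTRODUCTION}

The Gauss--Lucas theorem confines the roots of all the derivatives of a polynomial to one convex set, but it says nothing of the pattern they draw there. To model their motion in the plane, Galligo \cite{Gal} postulated such a pattern. Near each root, the other roots should form a rectangular lattice aligned with the polar coordinates, and this should remain true under differentiation. The aspect ratio $c$ of the rectangles is a parameter of his equations. This suggests a question: if the roots do start on a lattice, which lattices does one find after many differentiations?

\subsection{Real roots case}
In dimension one a lattice has no shape, and differentiation tends to create it. Convergence to equal spacing was proved, in different settings, by Farmer and Rhoades \cite{FR} and by Pemantle and Subramanian \cite{PS}. It underlies Steinerberger's equation \cite{St}, which Kiselev and Tan \cite{KT} justified in the periodic case.

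\subsection{Rotationally invariant case}
O'Rourke and Steinerberger \cite{OS} predicted the evolution of a radial density of roots; see also \cite{HK}. Hall, Ho, Jalowy and Kabluchko \cite{HHJK1} expressed it by a transport map, which in our setting is
$$T(w)=w-k/\bar w$$
for $k$ differentiations. The prediction was recently proved for independent roots by O'Rourke \cite{OR} and Jalowy \cite{Ja}. It was proved for roots on a polar grid, a structure which is preserved by symmetry, in \cite{GNV,NV,HP}. These limit theorems concern the macroscopic density. The microscopic pattern produced by independent roots is raised as Open Problem 1.12 in \cite{Ja}.

\subsection{Theta functions}
Metaplectic operators move the zeros of a theta function by linear maps. Nonnenmacher \cite{No} used this fact for quantum cat maps, and the link between these operators, the heat flow and the motion of zeros is developed in \cite{HHJK2}. Marklof \cite{Ma} combined the metaplectic representation with equidistribution in the space of lattices to obtain limit laws for theta sums. We borrow both ideas.

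\subsection{Lattice case}
Fix a lattice $\Lambda\subset\C$. After a homothety its covolume is $\pi$. Let
$$P(z)=\prod_{\lambda\in\Lambda,\ |\lambda|\le R}(z-\lambda),\qquad n=\deg P=R^2+O(R).$$
For the rectangular lattices of \cite{Gal}, $P$ is a real polynomial. We study the roots of $P^{(k)}$ which come from the neighborhood of the circle $|w|=\sqrt k$, where $T$ degenerates. Our approach rests on four ideas.

\begin{enumerate}
\item Inside the disk, $P$ is a theta function times a factor due to the boundary. We control that factor by cutting the boundary into arcs of length $R^{1/3}$, as in Vorono\"\i's treatment of the circle problem \cite{Hu}.
\item Cauchy's integral for $P^{(k)}$ concentrates on an arc of radius about $\sqrt k$ and of some length $L$, which tends to infinity. Because of cancellations along the arc, we treat the theta function as a tempered distribution and make all approximations on the test function.
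\item If $L^3\ll\sqrt k$, the arc acts as a segment and deforms the lattice linearly. As the arc turns around the origin, the deformed lattice runs over a large circle in the space of lattices, and such circles equidistribute.
\item If $L^3$ is comparable to $\sqrt k$, the curvature of the arc leaves a cubic phase, which destroys the lattice.
\end{enumerate}

We denote by $Z(f)$ the zero set of $f$, viewed as a counting measure with the vague topology. For $z\ne0$, the \emph{root set seen from $z$}, in the polar frame and at the natural scale, is
$$\cZ(z)=\frac{Z(P^{(k)})-z}{i\,\frac{z}{|z|}\,\big(2|z|/\sqrt k\big)^{1/2}}.$$
We define $\cZ(0)$ arbitrarily. Let $X_0\simeq SL_2(\R)/SL_2(\Z)$ be the space of lattices of covolume $\pi$, and $X$ the space of their translates, called affine lattices. Let $m_0$ and $m$ be their Haar probability measures.

\begin{theorem}\label{T1}
Let $R\to\infty$, and assume that $M=n-k$ satisfies
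$$M/n\to0,\qquad M/(n^{2/3}\log n)\to\infty.$$
Choose $\xi$ uniformly among the $M$ roots of $P^{(k)}$. Then $\cZ(\xi)$ converges in law to a random lattice with law $m_0$.
\end{theorem}

So these roots keep a lattice structure and lose all memory of its shape. Rectangular lattices have probability zero in the limit.

We next locate the place where the lattice structure breaks down. In Section 3 we attach to each $\Gamma\in X$ a tempered distribution $V_\Gamma$ on $\R$, a metaplectic image of the Dirac comb. For $\kappa\ge0$, let $Z_\kappa(\Gamma)$ be the zero set of the entire function
$$\zeta\longmapsto\big\langle V_\Gamma,\ e^{i\kappa x^3-(x-\zeta)^2}\big\rangle .$$
The construction is such that $Z_0(\Gamma)=\Gamma$. We write $Z_\kappa$ for the point process obtained when $\Gamma$ has law $m$.

\begin{theorem}\label{T2}
Fix $t<1$ and let $k\to\infty$ with $k\le tn$. Assume that $r/\sqrt k\to0$ and $r/k^{1/6}\to r_0\in(0,\infty]$. Choose $z$ uniformly in the ring $r\le|z|\le r+1$. Then $\cZ(z)$ converges in law to $Z_\kappa$, where
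$$\kappa=\tfrac13\,(2/r_0)^{3/2}.$$
In particular, for $r_0=\infty$ the limit is a random affine lattice with law $m$.
\end{theorem}

\begin{theorem}\label{T3}
Let $\kappa>0$. The process $Z_\kappa$ is stationary, and it is mixing under horizontal translations. Almost surely, it is invariant under no nonzero translation. In particular it is neither empty nor an affine lattice.
\end{theorem}

To our knowledge, no limit law for the shape of a local lattice of roots was known, nor the scale at which such a lattice disappears.

Section 2 gathers notation and examples. Section 3 constructs $V_\Gamma$, and Section 4 estimates the field of the boundary. Section 5 proves a deterministic local asymptotic for the roots of $P^{(k)}$. Theorems \ref{T1} and \ref{T2} are deduced in Section 6, and Theorem \ref{T3} is proved in Section 7. The conclusion lists what remains open.

\section{Generalities and examples}

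\subsection{Generalities}
1. The fibers of $X\to X_0$ are compact tori. The measure $m$ projects to $m_0$, is uniform on the fibers, and is invariant under affine maps of determinant $1$. We use two classical facts.

\begin{itemize}
\item[(E)] If $\theta$ is uniform on $[0,2\pi]$, the law of $\operatorname{diag}(L^{-1},L)\,e^{i\theta}\Lambda$ tends to $m_0$ as $L\to\infty$ \cite{EsM}.
\item[(M)] Every nontrivial unipotent one-parameter subgroup of $SL_2(\R)$ is mixing on $(X_0,m_0)$ \cite{HM}.
\end{itemize}
Also, almost every lattice has no nonzero vector in a prescribed direction.

2. For $|p|>\sqrt k$ we put
$$\tau_p=\frac{k}{|p|^2},\quad L_p=\sqrt{\frac{1+\tau_p}{1-\tau_p}},\quad \ell_p=\sqrt{1-\tau_p^2},\quad \omega_p=\frac{ip}{|p|}.$$
Thus $\ell_pL_p=1+\tau_p$ and $\ell_p/L_p=1-\tau_p$. We define $A_p\in SL_2(\R)$ by
$$A_p\big(\omega_p(a+ib)\big)=a/L_p+iL_pb\qquad(a,b\in\R).$$
The map $T(p)=(1-\tau_p)p$ is a diffeomorphism from $\{|p|>\sqrt k\}$ onto $\C\setminus\{0\}$. Direct computations give
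\begin{equation}\label{dT}
dT_p=\omega_p\ell_pA_p,\qquad |T(p)-T(p')|\ge\Big(1-\frac k{|pp'|}\Big)|p-p'|,
\end{equation}
and
\begin{equation}\label{stab}
A_{p'}A_p^{-1}\to I\quad\text{if}\quad L_{p'}/L_p\to1\ \text{ and }\ L_p^2|\omega_{p'}-\omega_p|\to0 .
\end{equation}

3. Constants may depend on $\Lambda$. A \emph{phase} is a constant of modulus $1$. We fix a smooth function $\chi:\R\to[0,1]$, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$.

\subsection{Examples}
1. We will see that the roots near a point $\lambda$ of $\Lambda$ are sent to a lattice similar to $A_\lambda\Lambda$. Take $\Lambda=\sqrt\pi\,\Z[i]$. On the coordinate axes the new cell is a rectangle with aspect ratio $c=L_\lambda^2$. On the diagonals it is a rhombus, and the lattice is hexagonal when $L_\lambda^2=\sqrt3$.

2. Theorem \ref{T1} gives explicit statistics. For $0<x<\sqrt\pi$, the proportion of roots $\xi$ having another root within distance $x(2|\xi|/\sqrt k)^{1/2}$ tends to $3x^2/\pi^2$. Indeed, by Siegel's formula \cite{Si} the disk of radius $x$ contains on average $6x^2/\pi^2$ primitive vectors, and it contains at most one opposite pair of them.

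\section{Bi-periodic functions}

\subsection{Theta distributions}
Let $\cS$ be the Schwartz space on $\R$, paired bilinearly with $\cS'$. Put $\gamma(x)=(2/\pi)^{1/4}e^{-x^2}$ and
$$W(a+ib)\varphi(x)=e^{2ibx-iab}\varphi(x-a).$$
Up to a phase, $W(\zeta)W(\zeta')=W(\zeta+\zeta')$. The Bargmann transform of $U\in\cS'$ is
\begin{equation}\label{B}
BU(\zeta)=e^{\zeta^2/2}\langle U,\gamma(\cdot-\zeta)\rangle=e^{|\zeta|^2/2}\langle U,W(\zeta)\gamma\rangle .
\end{equation}
It is entire of order at most $2$, and $B$ is injective.

We recall the metaplectic representation \cite[Chapter 4]{Fo}. For $A\in SL_2(\R)$ there is a unitary operator $\mu(A)$ on $L^2(\R)$, unique up to a phase, such that $\mu(A)W(\zeta)=W(A\zeta)\mu(A)$. It preserves $\cS$. It also preserves the set of \emph{centered Gaussians}, that is, the nonzero multiples of the functions $e^{-\alpha x^2}$ with $\re\alpha>0$. Near $A=I$ the phases can be chosen so that $A\mapsto\mu(A)\varphi$ is continuous in $\cS$ for each $\varphi\in\cS$.

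The dilation $D_L\varphi(x)=L^{-1/2}\varphi(x/L)$ corresponds to $a+ib\mapsto La+ib/L$. Multiplication by $e^{icx^2}$ corresponds to $\zeta\mapsto\zeta+ic\re\zeta$.

Let $U_0=\pi^{1/4}\sum_{j\in\Z}\delta_{j\sqrt\pi}$. A \emph{theta distribution} is a phase times $U_0\circ W(\zeta_0)\mu(A)$, for some $\zeta_0$ and $A$.

\begin{lemma}\label{theta}
For each $\Gamma\in X$ there is an entire function $F$, unique up to a phase, whose zeros are the points of $\Gamma$, all simple, and such that $|F|e^{-|\zeta|^2/2}$ has the periods of $\Gamma$ and mean square $1$. It equals $BV_\Gamma$ for a theta distribution $V_\Gamma$. Up to a phase,
\begin{equation}\label{cov}
V_\Gamma\circ W(\zeta_0)\mu(A)=V_{A^{-1}(\Gamma-\zeta_0)}.
\end{equation}
If $\Gamma_j\to\Gamma$, the phases can be chosen so that $\langle V_{\Gamma_j},\varphi_j\rangle\to\langle V_\Gamma,\varphi\rangle$ whenever $\varphi_j\to\varphi$ in $\cS$.
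\end{lemma}

\begin{proof}
The quotient of two such functions is entire with bi-periodic modulus, which gives uniqueness. For $\varphi\in\cS$,
$$\langle U_0,W(a+ib)\varphi\rangle=\pi^{1/4}e^{-iab}\sum_je^{2ibj\sqrt\pi}\varphi(j\sqrt\pi-a).$$
The modulus is $\sqrt\pi$-periodic in $a$ and in $b$. By Parseval's formula its mean square is $\|\varphi\|_2^2$.

For $\varphi=e^{-\alpha x^2}$, the sum is $e^{-\alpha a^2}\vartheta\big((b-i\alpha a)/\sqrt\pi\big)$, where $\vartheta(u)=\sum_j e^{-\pi\alpha j^2+2\pi iju}$. The zeros of Jacobi's function $\vartheta$ are simple and form the set $(\Z+\frac12)+i\alpha(\Z+\frac12)$. Hence the zeros in $a+ib$ are nondegenerate and form the set $\Gamma_0=\sqrt\pi\,(\Z[i]+\frac{1+i}2)$, which does not depend on $\alpha$.

Now let $U=U_0\circ W(\zeta_0)\mu(A)$. Then
$$|\langle U,W(\zeta)\gamma\rangle|=|\langle U_0,W(\zeta_0+A\zeta)\mu(A)\gamma\rangle|,$$
and $\mu(A)\gamma$ is a centered Gaussian of norm $1$. So $BU$ has the required properties for $\Gamma=A^{-1}(\Gamma_0-\zeta_0)$. Every $\Gamma\in X$ has this form. This proves existence, and \eqref{cov} follows by composition.

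Finally, write $\Gamma_j=A_j^{-1}(\Gamma-\zeta_j)$ with $A_j\to I$ and $\zeta_j\to0$. By \eqref{cov}, $V_{\Gamma_j}\to V_\Gamma$ weakly for suitable phases. The Banach--Steinhaus theorem gives the last claim.
\end{proof}

By \eqref{B}, $Z_\kappa(\Gamma)=Z\big(B(e^{i\kappa x^3}V_\Gamma)\big)$. This function is not identically zero, since $B$ is injective. By the lemma and Hurwitz's theorem, $Z_\kappa(\Gamma)$ depends continuously on $\Gamma$.

\subsection{The function $\sigma$}
Put $\sigma=BV_\Lambda$ and $\nu=\sum_{\lambda\in\Lambda}\delta_\lambda-\frac1\pi\,\mathrm{Leb}$. The function $g=\log|\sigma|-|z|^2/2$ is bi-periodic, and $\Delta g=2\pi\nu$. For $z,z'\notin\Lambda$ let
$$\varphi(u)=\chi(|u|/S)\log\Big|\frac{u-z}{u-z'}\Big|.$$
On $S\le|u|\le2S$ we have $\Delta\varphi=O(S^{-3})$, so Green's formula gives $\langle\nu,\varphi\rangle=g(z)-g(z')+O(1/S)$. Jensen's formula gives $\frac1\pi\int\varphi=(|z|^2-|z'|^2)/2$ for large $S$. Therefore, locally uniformly,
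\begin{equation}\label{prod}
\log\Big|\frac{\sigma(z)}{\sigma(z')}\Big|=\lim_{S\to\infty}\sum_{\lambda\in\Lambda}\chi(|\lambda|/S)\log\Big|\frac{\lambda-z}{\lambda-z'}\Big| .
\end{equation}
Thus $\sigma$ is the classical modified Weierstrass function. For a rectangular lattice, $\sigma'/\sigma$ is, up to scaling, the series $F_c$ of \cite{Gal} summed over disks.

\section{Electrostatic estimate}

In the disk $|z|<R$ we write $P=\sigma e^h$, with $h$ holomorphic. By \eqref{prod}, $-\re h$ is the potential of the missing lattice points, up to a constant. It is even, so $h'(0)=0$. We need to know that $h$ is nearly affine as seen from most points, even close to the boundary.

\begin{lemma}\label{far}
For large $R$ there is a function $f\ge1$ on the circle, with $\int_0^{2\pi} f\le C\log^2R$, such that
\begin{equation}\label{taylor}
|h(w')-h(w)-h'(w)(w'-w)|\le\varepsilon(w)\,|w'-w|^2
\end{equation}
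whenever $|w|,|w'|\le R-4R^{1/3}$, where
$$\varepsilon(w)=R^{2/3}\int_0^{2\pi}\frac{f(\theta)\,d\theta}{|Re^{i\theta}-w|^2}.$$
\end{lemma}

\begin{proof}
Put $H=R^{1/3}$ and
$$N(u)=\log(1-q)+q,\qquad q=\frac{w'-w}{u-w}.$$
The function $N$ is holomorphic off the segment $[w,w']$ and vanishes at infinity. So it has mean zero on each circle $|u|=\rho\ge R$. By \eqref{prod}, the left side of \eqref{taylor} is the limit of
$$\big|\big\langle\nu,\ \mathbf 1_{|u|>R}\,\chi(|u|/S)N(u)\big\rangle\big|.$$
For $|u|\ge R-H$ we have $|1-q|\ge H/(H+2R)$, hence $|N|\le C|q|^2\log R$. Cauchy's estimates then give, for $|u|\ge R$,
\begin{equation}\label{N}
|N^{(l)}(u)|\le C_l\,H^{-l}\,\frac{|w'-w|^2\log R}{|u-w|^2}.
\end{equation}
For $|u|\ge3R$ we may replace $H$ by $|u|$ in this bound.

\emph{Decomposition.} Let $\delta_j=2^j/H$, and choose $J$ with $H\le\delta_J<2H$. With $x=|u|-R$, write $\mathbf 1_{x>0}=\psi_0+\dots+\psi_J+\psi_\infty$, where
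$$\psi_0=\mathbf 1_{x>0}\chi(x/\delta_0),\quad\psi_j=\chi(x/\delta_j)-\chi(x/\delta_{j-1}),\quad\psi_\infty=1-\chi(x/\delta_J).$$
The sixth derivatives of $\psi_\infty\chi(|u|/S)N$ have $L^1$ norm $O(R^{-2}\log^2R)|w'-w|^2$, uniformly in large $S$. By Poisson summation, this also bounds the contribution of $\psi_\infty$. It is negligible, since $f\ge1$ implies $\varepsilon\ge R^{-4/3}$.

Fix a smooth $\alpha\ge0$ with support in $[-1,1]$ and integral $1$. For $j\le J$,
$$\psi_jN=H^2\int_0^{2\pi}\varphi_{j,\theta}\,d\theta,\qquad\varphi_{j,\theta}(u)=\psi_j\,\alpha\big(H^2\arg(ue^{-i\theta})\big)N(u).$$
We use the coordinates $u=e^{i\theta}(R+\delta_jb+iHa)$. Since $H^2/R\le\delta_j$ and $H^3=R$, the support of $\varphi_{j,\theta}$ lies in a fixed bounded set of the $(a,b)$-plane. On that set, $(|u|-R)/\delta_j$ and $H^2\arg(ue^{-i\theta})$ have bounded derivatives of each order. Also $|u-w|\asymp|Re^{i\theta}-w|$ on the support. So for $j\ge1$, by \eqref{N}, the $(a,b)$-derivatives of $\varphi_{j,\theta}$ of order at most $6$ are $O(Q_\theta)$, where
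$$Q_\theta=|w'-w|^2\,|Re^{i\theta}-w|^{-2}\log R.$$

\emph{Poisson summation.} Let $\Lambda^*$ be the dual lattice. As $\delta_j\le2H$, we obtain $|\langle\nu,\varphi_{j,\theta}\rangle|\le CQ_\theta f_j(\theta)$ for $j\ge1$, with
$$f_j(\theta)=H\delta_j\sum_{v\in\Lambda^*\setminus0}\big(1+H|v|\,|\sin(\theta-\arg v)|\big)^{-2}\,(1+\delta_j|v|)^{-4}.$$
For $j=0$ we bound $|\varphi_{0,\theta}|$ by $CQ_\theta$ times a fixed smooth bump in $(a,b)$, and apply Poisson summation to the bump. Since $H\delta_0=1$, this gives $|\langle\nu,\varphi_{0,\theta}\rangle|\le CQ_\theta(1+f_0(\theta))$. For each $j$,
$$\int_0^{2\pi}f_j\le C\delta_j\sum_{v\in\Lambda^*\setminus0}|v|^{-1}(1+\delta_j|v|)^{-4}\le C.$$
As $J=O(\log R)$, the function $f=C(1+f_0+\dots+f_J)\log R$ has the required properties.
\end{proof}

The mean of $|Re^{i\theta}-w|^{-2}$ over a circle $|w|=R-d$ is $(R^2-|w|^2)^{-1}$. Hence, on that circle,
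\begin{equation}\label{eps}
\max\varepsilon\le\frac{CR^{2/3}\log^2R}{d^2},\qquad\operatorname{mean}\varepsilon\le\frac{C\log^2R}{R^{1/3}d}.
\end{equation}
Using \eqref{taylor} at both $w$ and $w'$, we also get
\begin{equation}\label{lip}
|h'(w)-h'(w')|\le\big(\varepsilon(w)+\varepsilon(w')\big)|w-w'| .
\end{equation}

\section{Motion of the lattice cells}

To a point $w$ with $|w|\le R-4R^{1/3}$ we attach
\begin{equation}\label{wpz}
\eta=\overline{h'(w)},\qquad p=w+\eta,\qquad z=w-k/\bar p=T(p)-\eta .
\end{equation}
Here $\bar p$ is the mean field at $w$, corrected by the field of the boundary, and $z$ is the point to which it carries $w$. In this section $\tau,L,\ell,\omega$ are evaluated at $p$.

\begin{proposition}\label{local}
Consider a sequence of triples $(R,k,w)$ with $k\to\infty$, such that
\begin{itemize}
\item[(a)] $\tau<1$, $\liminf\tau>0$, and $L^3/(3\sqrt k)\to\kappa<\infty$;
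\item[(b)] $\varepsilon(w)L^2\to0$ and $(R-|w|-2|\eta|)/R^{1/3}\to\infty$;
\item[(c)] $A_p(\Lambda-w)\to\Gamma$ in $X$.
\end{itemize}
Then $\big(Z(P^{(k)})-z\big)/(\omega\ell)\to Z_\kappa(\Gamma)$.
\end{proposition}

\begin{proof}
Arguing along subsequences, we may assume that $\tau$ converges. Put
$$\rho=|p|,\qquad s=k/\rho=\sqrt{\tau k},\qquad\beta=\frac{1+\tau}{2\tau}\ge1,\qquad Y=k^{1/4}.$$
Note that $1\le L=O(k^{1/6})=O(R^{1/3})$. All estimates are uniform for $\zeta$ in a compact set.

\emph{Step 1: Cauchy's integral.} Define $F$ by $\sigma(w+\omega y)=F(y)e^{\bar w\omega y+|w|^2/2}$. Then $|F(y)|e^{-|y|^2/2}=e^{g(w+\omega y)}\le C$. By Lemma \ref{theta}, $F=BU$ with $U=V_{\bar\omega(\Lambda-w)}$ up to a phase. Since $\bar p\omega=i\rho$,
$$P(w+\omega y)=\mathrm{const}\cdot F(y)\,e^{i\rho y+E(y)},$$
where $E(y)=h(w+\omega y)-h(w)-h'(w)\omega y$.

The point $z$ corresponds to $y=is$. If $|y-is|\le s+O(L)$, then $|w+\omega y|\le|w|+2|\eta|+O(L)$. On such a disk, (b) and Lemma \ref{far} give
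$$|E(y)|\le o(1)\,|y|^2/L^2 .$$
By Cauchy's formula, $P^{(k)}(z+\omega\ell\zeta)$ is a nonzero constant times $e^{i\rho\ell\zeta}G(\zeta)$, where
$$G(\zeta)=\oint F(y)e^{E(y)}K(y-\ell\zeta)\,dy,\qquad K(y)=e^{i\rho y}(1+iy/s)^{-k-1}.$$
As contour we take the segment $[-2Y,2Y]$, closed by the arc of the circle $|y-is|^2=s^2+4Y^2$ which lies in the upper half-plane. It stays within $O(1)$ of the circle $|y-is|=s$. On the arc, $|y|\ge2Y$.

\emph{Step 2: localization.} With $q=|1+iy/s|^2-1$, we have the identity
$$|K(y)|=(1+q)^{-1/2}\exp\Big(\frac k2\big(q-\log(1+q)\big)-\frac{|y|^2}{2\tau}\Big).$$
Within $O(1)$ of the contour, $q=O(1/s)$, so $|K(y)|\le Ce^{-|y|^2/(2\tau)}$. The integrand is therefore at most
$$C\exp\big(-(\beta-o(1))|y|^2/L^2+2\beta|\zeta||y|/L\big)\le C'e^{-|y|^2/(2L^2)}.$$
Since $Y^2/L^2\ge k^{1/6}/C$, the part $|y|\ge Y$ of the contour contributes $o(1)$. Hence
$$G(\zeta)=\int_\R F(y)e^{-y^2/2}\varphi_\zeta(y/L)\,dy+o(1),$$
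with
$$\varphi_\zeta(x)=\chi(L|x|/Y)\,e^{L^2x^2/2+E(Lx)}K(Lx-\ell\zeta).$$
Put $\gamma_L(x)=L\gamma(Lx)$. By \eqref{B}, we can rewrite this as
\begin{equation}\label{G}
G(\zeta)=L^{1/2}\,\langle U\circ D_L,\ \gamma_L*\varphi_\zeta\rangle+o(1).
\end{equation}
By \eqref{cov}, $U\circ D_L=V_{A_p(\Lambda-w)}$ up to a phase.

\emph{Step 3: the test function.} For $y=O(Y)$,
$$\log K(y)=-\frac{y^2}{2\tau}+\frac{iy^3}{3\tau s}+O\Big(\frac{|y|}{\sqrt k}+\frac{|y|^4}k\Big).$$
We substitute $y=Lx-\ell\zeta=L(x-(1-\tau)\zeta)$, for complex $x$ with $|\re x|\le3Y/L$ and $|\im x|\le1$. The remainder is $o(1)(1+|x|^2)$, because $Y^2L^2/k\to0$.

The cubic coefficient $\kappa'=L^3/(3\tau s)$ tends to $\kappa$: either $\tau\to1$, or $L$ is bounded and $\kappa=0$. Moreover $(1-\tau)\kappa'=O(L/\sqrt k)\to0$. Collecting the quadratic terms, we find
$$\varphi_\zeta(x)=\chi(L|x|/Y)\exp\Big(i\kappa'x^3-\beta(x-\zeta)^2+\frac{1+\tau}2\zeta^2+E_1(x)\Big)$$
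for real $x$. Here $E_1$ is holomorphic in the above rectangle, where it is bounded by $o(1)(1+|x|^2)$. By Cauchy's estimates, each derivative of $E_1$ obeys such a bound on the support of $\varphi_\zeta$. Since $Y/L\to\infty$, it follows that
$$\varphi_\zeta\longrightarrow e^{(1+\tau)\zeta^2/2}\,e^{i\kappa x^3-\beta(x-\zeta)^2}\quad\text{in }\cS,$$
where $\tau$ and $\beta$ now denote the limits.

\emph{Step 4: the limit.} If $L\to\infty$, then $\beta\to1$ and $\gamma_L$ is a constant times an approximate identity. Otherwise $\kappa=0$, and the identity $L^{-2}+\beta^{-1}=1$ shows that $\gamma_L*e^{-\beta(\cdot-\zeta)^2}$ is a positive constant times $e^{-(\cdot-\zeta)^2}$. In both cases, \eqref{G}, (c) and Lemma \ref{theta} show that, after multiplication by phases,
$$L^{-1/2}G(\zeta)\longrightarrow C_0\,e^{(1+\tau)\zeta^2/2}\big\langle V_\Gamma,e^{i\kappa x^3-(x-\zeta)^2}\big\rangle$$
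locally uniformly, with $C_0>0$. The limit is not identically zero, so Hurwitz's theorem applies.
\end{proof}

{\bf Remark 1} Suppose that $k/n\to t\in(0,1)$, and that $\lambda\in\Lambda$ with $|\lambda|/R$ in a compact subset of $(\sqrt t,1)$. For $w=\lambda$, \eqref{eps} and \eqref{lip} give $\eta\to0$, and $L$ is bounded. So the roots of $P^{(k)}$ at bounded distance from $T(\lambda)$ form the set $T(\lambda)+dT_\lambda(\Lambda)$, up to $o(1)$. In this region the lattice hypothesis of \cite{Gal} holds for $P$, provided that rectangles are replaced by parallelograms.

\section{Limit laws}

\subsection{The last roots: proof of Theorem \ref{T1}}
Put $d=R-\sqrt k$ and $L_*=(R/d)^{1/2}$. As $R^2-k=M+O(R)$, we have $d\sim M/(2R)$. The hypotheses become
$$d=o(R),\qquad d/(R^{1/3}\log R)\to\infty.$$
Hence $L_*\to\infty$ and $L_*^3=o(R)$. Fix a small $\alpha>0$ and consider the ring
$$\mathcal A=\{\sqrt k+\alpha d\le|w|\le R-\alpha d\}.$$
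It contains $(1-2\alpha+o(1))M$ points of $\Lambda$, and $L_w\asymp L_*$ on it. Constants may depend on $\alpha$ until the last paragraph of the proof.

\emph{Good points.} By \eqref{stab},
\begin{equation}\label{stab2}
A_{w'}A_w^{-1}\to I\quad\text{for }w\in\mathcal A,\ |w'-w|=o(d).
\end{equation}
Applying (E) on each circle, we see that $A_w\Lambda$ has limit law $m_0$ for $w$ uniform in $\mathcal A$. By \eqref{stab2}, the same holds for $w$ uniform in $\Lambda\cap\mathcal A$.

By \eqref{eps}, the mean of $\varepsilon L_*^2$ on $\mathcal A$ is $O(R^{2/3}d^{-2}\log^2R)=o(1)$. The function $\varepsilon$ changes by a bounded factor when $w$ moves by $O(1)$. So the mean over $\Lambda\cap\mathcal A$ is also $o(1)$. By Markov's inequality, there is $\epsilon_R\to0$ such that $\varepsilon(\lambda)L_*^2\le\epsilon_R$ for all but $o(M)$ of these points.

Choose a compact set $\mathcal K\subset X_0$ whose interior has measure greater than $1-\alpha$. Call $\lambda\in\Lambda\cap\mathcal A$ \emph{good} if $\varepsilon(\lambda)L_*^2\le\epsilon_R$ and $A_\lambda\Lambda\in\mathcal K$. There are at least $(1-3\alpha-o(1))M$ good points.

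\emph{Each good point gives a root.} Take $w=\lambda$ good in \eqref{wpz}. By \eqref{lip} and \eqref{eps},
$$|\eta|\le(\varepsilon(\lambda)+\varepsilon(0))R=o(R/L_*^2)=o(d).$$
Thus (a) and (b) hold with $\kappa=0$, and $A_pA_\lambda^{-1}\to I$. Since $\mathcal K$ is compact, any sequence of good points has a subsequence satisfying (c).

By Proposition \ref{local}, $P^{(k)}$ therefore has a simple root $\xi_\lambda=z+o(1/L_*)$, uniformly over good $\lambda$. We have $\xi_\lambda=T(p)+o(d)$ and $|T(p)|\asymp d$. So the denominator in the definition of $\cZ(\xi_\lambda)$ is $(1+o(1))\omega_p\ell_p$. For every bounded continuous function $\Phi$ on configurations, the proposition then gives
\begin{equation}\label{Phi}
\Phi(\cZ(\xi_\lambda))-\Phi(A_\lambda\Lambda)\to0\quad\text{uniformly over good }\lambda .
\end{equation}

\emph{These roots are distinct.} Suppose that $\xi_\lambda=\xi_{\lambda'}$. With obvious notation, $|z'-z|=o(1/L_*)$. By \eqref{lip}, $|\eta'-\eta|=o(L_*^{-2})|\lambda'-\lambda|$. The inequality in \eqref{dT} then gives $|z'-z|\ge|\lambda'-\lambda|/(CL_*^2)$, so $|\lambda'-\lambda|=o(L_*)$.

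The second derivatives of $T$ are $O(1/R)$ near $\mathcal A$, and $L_*^2/R=o(1/L_*)$. Taylor's formula gives
$$z'-z=\omega_p\ell_pA_p(\lambda'-\lambda)+o(1/L_*).$$
As $\ell_p\asymp1/L_*$, we get $A_\lambda(\lambda'-\lambda)=o(1)$. The nonzero vectors of the lattices of $\mathcal K$ are bounded away from $0$. Hence $\lambda'=\lambda$ for large $R$.

The polynomial $P^{(k)}$ has exactly $M$ roots. So at most $(3\alpha+o(1))M$ of them are not of the form $\xi_\lambda$. With \eqref{Phi} and the equidistribution of $A_\lambda\Lambda$, we obtain
$$\limsup\Big|\frac1M\sum_\xi\Phi(\cZ(\xi))-\int\Phi\,dm_0\Big|\le C\alpha\sup|\Phi|,$$
with an absolute constant $C$. We let $\alpha\to0$. \qed

\subsection{The inner rings: proof of Theorem \ref{T2}}
Fix $t'\in(\sqrt t,1)$. On the disk $|w|\le t'R$, \eqref{eps} and \eqref{lip} give
\begin{equation}\label{inner}
\varepsilon+|h''|=O(R^{-4/3}\log^2R),\qquad|h'|=O(R^{-1/3}\log^2R).
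\end{equation}
Put $L_*=(2\sqrt k/r)^{1/2}$. Then $L_*\to\infty$ and $L_*^3/(3\sqrt k)\to\kappa$. In particular $L_*^2=O(R^{2/3})$.

\emph{Change of variables.} For $r-1\le|z_0|\le r+2$, let $p=T^{-1}(z_0)$. Uniformly, $|p|\sim\sqrt k$ and $L_p\sim L_*$. By \eqref{inner} and the contraction principle, the equation $w+\overline{h'(w)}=p$ has a solution $w=p+o(1)$, smooth in $p$. Conditions (a) and (b) hold uniformly for these $w$.

The point $z=z_0-\eta$ of \eqref{wpz} is a function of $z_0$. We have $\eta=o(1)$. Since $\|(dT_p)^{-1}\|\le L_p^2$, the differential of $\eta$ with respect to $z_0$ is $O(L_*^2\sup|h''|)=o(1)$. So $z_0\mapsto z$ is $C^1$-close to the identity. If $z_0$ is uniform in the ring $r\le|z_0|\le r+1$, the law of $z$ is then within $o(1)$, in total variation, of the uniform law on that ring. We may therefore sample $z$ in this way.

The denominator in $\cZ(z)$ is again $(1+o(1))\omega_p\ell_p$. By Proposition \ref{local} and the extended continuous mapping theorem, it suffices to show that the law of $\Gamma_p=A_p(\Lambda-w)$ tends to $m$.

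\emph{Equidistribution.} The argument of $p$ is uniform and independent of $|p|$. By (E), the law of $A_p\Lambda$ tends to $m_0$. So the laws of $\Gamma_p$ are tight, and every limit law $m'$ projects to $m_0$.

Fix $b\in\R$ and consider the radial shift $p'=p+i\omega_pb/L_*$. The density of $|p|$ is asymptotically constant on an interval whose length tends to $1/2$. So the laws of $p$ and $p'$ differ by $o(1)$ in total variation. By \eqref{stab}, $A_{p'}A_p^{-1}\to I$. By \eqref{inner}, $A_p(w'-w)\to ib$. Thus $\Gamma_{p'}$ is the image of $\Gamma_p-ib$ under an affine map which tends to the identity.

It follows that $m'$ is invariant under vertical translations. For almost every lattice there is no vertical period, so the vertical flow on the fiber is uniquely ergodic, by Kronecker's theorem. Hence $m'$ is uniform on almost every fiber, and $m'=m$. \qed

\vspace{.2cm}
{\bf Remark 2} Taking $h=0$ in these proofs shows that Theorem \ref{T2} also holds for the derivatives of the entire function $\sigma$, with no upper bound on $k$.

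\section{Loss of periodicity}

We prove Theorem \ref{T3}.

\subsection{Translations}
For $\zeta_0=a+ib$, define the area-preserving affine map
$$g_{\zeta_0}(\zeta)=\zeta+\zeta_0+3i\kappa\big(a\re\zeta+a^2/2\big).$$
These maps form an action of $\C$. For real $a$, $g_a$ preserves the parabola $\im\zeta=\frac32\kappa(\re\zeta)^2$. Up to conjugation and speed, it is the flow used by Elkies and McMullen \cite{ElM} for the gaps of $\sqrt j$ modulo $1$.

As operators, and up to a phase,
$$e^{i\kappa x^3}\,W(\zeta_0)=W(\zeta_0)\,e^{i\kappa(x+a)^3}=W\big(\zeta_0+\tfrac32i\kappa a^2\big)\,e^{3i\kappa ax^2}\,e^{i\kappa x^3}.$$
Put $I_\Gamma(\zeta)=|B(e^{i\kappa x^3}V_\Gamma)(\zeta)|\,e^{-|\zeta|^2/2}$. By \eqref{B} and \eqref{cov},
\begin{equation}\label{equiv}
I_\Gamma(\zeta+\zeta_0)=I_{g_{\zeta_0}^{-1}\Gamma}(\zeta),\qquad Z_\kappa(\Gamma)-\zeta_0=Z_\kappa(g_{\zeta_0}^{-1}\Gamma).
\end{equation}
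Since $g_{\zeta_0}$ preserves $m$, the random field $I_\Gamma$ and the process $Z_\kappa$ are stationary. By Fubini's theorem, $I_\Gamma(0)>0$ almost surely.

\subsection{Mixing}
By \eqref{equiv}, it suffices that the flow $(g_a)_{a\in\R}$ be mixing on $(X,m)$. We recall the standard argument. For functions which are constant on the fibers, this is (M).

We expand the functions of the orthogonal complement in Fourier series on each fiber. Almost no dual lattice has a nonzero horizontal vector. So the functions whose frequencies $(v_1,v_2)$ lie in some compact subset of $\{v_2\ne0\}$ are dense in this complement. Composition with $g_a$ changes the frequency $(v_1,v_2)$ into $(v_1+3\kappa av_2,v_2)$. Two such functions thus become orthogonal for large $|a|$.

\subsection{Periods}
The periods of $Z_\kappa(\Gamma)$ form a closed subgroup of $\C$. It is a measurable function of $\Gamma$, invariant under the flow by \eqref{equiv}. By ergodicity it is almost surely constant. Suppose that it contains some $\lambda\ne0$.

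By Hadamard's factorization theorem,
$$q(\zeta)=\log I_\Gamma(\zeta+\lambda)-\log I_\Gamma(\zeta)$$
extends to a harmonic polynomial. Its law is invariant under translations. By Poincar\'e's recurrence theorem, almost surely $|q(\zeta+jv)|$ does not tend to infinity with the integer $j$, for any $\zeta,v\in\mathbb Q[i]$. So $q$ is constant. Then $\log I_\Gamma(j\lambda)=\log I_\Gamma(0)+jq$, and recurrence forces $q=0$.

Thus $I_\Gamma=I_{\Gamma'}$ with $\Gamma'=g_\lambda^{-1}\Gamma$. Two entire functions with the same modulus differ by a phase, and $B$ is injective. So $V_{\Gamma'}$ is a multiple of $V_\Gamma$, and $g_\lambda\Gamma=\Gamma$.

If $\re\lambda=0$, then $\lambda$ is a vertical period of $\Gamma$. Otherwise, take a period $v$ of $\Gamma$ with $\re v\ne0$. The linear part of $g_\lambda$ preserves the periods of $\Gamma$, so $3i\kappa\re\lambda\,\re v$ is a nonzero vertical period. Both events have probability zero. This contradiction ends the proof. \qed

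\vspace{.2cm}
{\bf Remark 3} By \eqref{equiv}, $Z_\kappa(\Gamma)+ib=Z_\kappa(\Gamma+ib)$. So the vertical translates of each realization vary quasi-periodically. In the original coordinates, long range order is lost along the circles centered at the origin, and it survives along the rays.

\section{Conclusion}

We tested the local lattice hypothesis of \cite{Gal} on the lattice points of a disk. Away from the origin, the lattice is carried along and sheared by the transport map. In the ranges of Theorem \ref{T1} and of Theorem \ref{T2} with $r_0=\infty$, its shape follows the Haar law. This is a planar counterpart of the convergence to equal spacing on the line. At distance of order $k^{1/6}$ from the origin, the lattice gives way to the aperiodic processes $Z_\kappa$, which do not depend on the initial lattice either.

\subsection{Discussion and directions for extensions}

- We prove nothing for $r\ll k^{1/6}$. For every $\kappa$, the Parseval identity of Section 3 shows that $B(e^{i\kappa x^3}V_\Gamma)$ has the covariance kernel $e^{\zeta\bar\zeta'}$ of the planar Gaussian analytic function. We conjecture that $Z_\kappa$ tends to the zero set of that function as $\kappa\to\infty$.

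- The map $T$ sends about $r\sqrt k$ points of $\Lambda\cap\{|w|>\sqrt k\}$ into the disk of radius $r$. So the sharp threshold $r\asymp k^{1/6}$ corresponds to $k^{2/3}$ roots, which matches the exponent in Theorem \ref{T1}. We have not proved that the conclusion of Theorem \ref{T1} fails for $M\asymp n^{2/3}$, where the boundary may also contribute. We expect that the factor $\log n$ can be removed.

- The setting of \cite{Gal} allows a lattice which varies slowly with the position. Our limit law comes from the fact that the radial direction turns with respect to the lattice, which does not happen for a polar grid. It would be worthwhile to decide whether this turning suffices for a general radial density.

\end{document}
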